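\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cand}{\mathcal{C}}

\begin{document}
\title{\large\bf Minimum manipulability of asymptotically welfare-optimal voting rules: impartial culture with many candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Every reasonable voting rule can be manipulated, so it is natural to ask for a rule that can be manipulated as rarely as possible. We solve this problem under the impartial culture assumption when the number $n\ge2$ of voters is fixed and the number $m$ of candidates tends to infinity. We consider the asymptotically welfare-optimal rules, that is, those whose winner is in the top $o(m)$ positions of every voter with probability tending to one. Among these rules, the least possible limiting fraction of manipulable profiles is exactly $1-\gamma_n$, where
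\[\gamma_n=\max_{\lambda>0}\ e^{-\lambda}\sum_{j\ge1}\frac{\lambda^j}{j!\,j^{n-1}}.\]
This fraction increases from about $0.48$ for two voters to $1-1/e$. It is attained by a simple anonymous, monotone, polynomial time rule, even against coalitions. The matching lower bound assumes neither anonymity, neutrality nor monotonicity, and it holds even if the voters only try $\omega(m)$ random ballots. In this setting, therefore, computational hardness cannot improve on the best protection that is available without it. If an asymptotically welfare-optimal rule is also Pareto efficient, we show that its fraction of manipulable profiles tends to one.
\end{abstract}

\section{Introduction}
A small group often has to choose one alternative from a long list. A committee selects an applicant, two parties select an arbitrator, and a few software agents select a joint plan. With a long list there is usually a compromise that every agent ranks highly, and we would like a voting rule that finds it. We would also like the agents to report their preferences truthfully.

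By the Gibbard--Satterthwaite theorem \cite{gibbard,satterthwaite}, every non-dictatorial rule with at least three possible winners is manipulable at some profile. The question is at how many. Under the impartial culture (IC) assumption\footnote{The votes are independent uniformly random linear orders, so probabilities are fractions of profiles.}, common rules become rarely manipulable as the number $n$ of voters grows and the number $m$ of candidates stays fixed \cite{slinko}. Kelly \cite{kelly} began the search for the least manipulable rules. Maus, Peters and Storcken \cite{mps} showed that among the anonymous surjective rules that use only first choices, the minimum is attained by unanimity rules with a status quo.

Bartholdi, Tovey and Trick \cite{btt} proposed a different defence: use a rule whose manipulations are hard to find. Quantitative versions of the Gibbard--Satterthwaite theorem limit this defence. They were proved by Friedgut, Kalai, Keller and Nisan \cite{fkkn} for three candidates, by Dobzinski and Procaccia \cite{dp} for Pareto efficient rules with two voters, by Isaksson, Kindler and Mossel \cite{ikm} for neutral rules, and by Mossel and R\'acz \cite{mr} in general. The last of these says that a rule which is $\varepsilon$-far from every strategy-proof rule has easily found manipulations on a fraction at least $\varepsilon^{15}/(10^{39}n^{67}m^{166})$ of the profiles. Such a bound vanishes as $m$ grows. It leaves open whether a good rule can protect almost every election with many candidates.

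Dey and Narahari \cite{dn} singled out the case of fixed $n$ and growing $m$ as the one that matters for this question. With few voters a single vote has real influence, and with many candidates a voter cannot try all ballots. They analysed plurality, veto, $k$-approval and Borda in this regime. In particular, they showed that almost every Borda profile can be manipulated by a new voter with a suitable preference. They asked for a result about general voting rules, and about the value of the protection that hardness gives.

\subsection*{Contributions}
We work under IC, with $n\ge2$ fixed and $m\to\infty$, and a manipulator knows the other votes. We study all rules that find a good compromise, in the sense that every voter ranks the winner in her top $o(m)$ positions with probability tending to one. We call them \emph{asymptotically welfare-optimal}. Some such condition is needed, because dictatorships and constant rules are never manipulable. Put
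\begin{equation}\label{gamma}
\gamma_n(\lambda)=e^{-\lambda}\sum_{j\ge1}\frac{\lambda^j}{j!\,j^{n-1}},\qquad \gamma_n=\max_{\lambda>0}\gamma_n(\lambda),
\end{equation}
and let $\lambda_n$ be a maximizer. Our contributions are as follows.
\begin{itemize}
\item We give an asymptotically welfare-optimal rule for which a fraction $\gamma_n-o(1)$ of the profiles cannot be manipulated by any voter or coalition (Theorem~\ref{thm:rule}).
\item We prove that every asymptotically welfare-optimal rule is manipulable by some single voter on a fraction at least $1-\gamma_n-o(1)$ of the profiles. Moreover, trying $\omega(m)$ random ballots for each voter finds a manipulation with at least this probability (Theorem~\ref{thm:main}). This is our main result.
\item We prove that for an asymptotically welfare-optimal rule that is also Pareto efficient, both quantities tend to one (Theorem~\ref{thm:pareto}).
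\end{itemize}
To our knowledge, this is the first quantitative Gibbard--Satterthwaite theorem for many candidates in which the optimal constant is determined. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|}\hline
Number of voters $n$ & $2$ & $3$ & $4$ & $5$ & $n\to\infty$\\\hline
Against random ballots & $0.5174$ & $0.4272$ & $0.3945$ & $0.3804$ & $1/e$\\\hline
Against all coalitions & $0.5174$ & $0.4272$ & $0.3945$ & $0.3804$ & $1/e$\\\hline
Pareto efficient rules, either case & $0$ & $0$ & $0$ & $0$ & $0$\\\hline
\end{tabular}
\medskip
\caption{The largest probability of resisting manipulation that an asymptotically welfare-optimal rule can achieve under IC as $m\to\infty$ (rounded).}\label{tab}
\end{table}

\section{Preliminaries and New Definitions}
The voters are $[n]=\{1,\dots,n\}$, and $\Cand$ is a set of $m$ candidates. A \emph{profile} $\succ\,=(\succ_1,\dots,\succ_n)$ consists of $n$ linear orders on $\Cand$. A \emph{voting rule} $r$ assigns one winner to each profile, for every $m$. Thus tie breaking is part of the rule. A rule is \emph{anonymous} if it is symmetric in the voters, \emph{unanimous} if it elects a common first choice whenever there is one, and \emph{monotone} if raising the winner in a vote keeps it the winner. A candidate is \emph{Pareto optimal} if no other candidate is preferred to it by all voters. A rule is \emph{Pareto efficient} if its winner is always Pareto optimal. We write $(a)_j=a(a-1)\cdots(a-j+1)$ and $a_+=\max(a,0)$.

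\subsection{Stability, Welfare and Random Search}
\begin{definition}{(Stable Profile)}
A profile is \emph{stable} if no voter can obtain a winner she prefers by changing only her own vote. Otherwise it is \emph{manipulable}. It is \emph{collusion-stable} if no nonempty set of voters can change their votes and obtain a winner they all prefer.
\end{definition}
Dey and Narahari call a profile of $n-1$ votes \emph{strategy-proof} if a new voter cannot manipulate, whatever her preference is. Stability is the usual notion, in which each voter is tested only with her actual preference. Corollary~\ref{cor} connects the two.

\begin{definition}{(Asymptotic Welfare-optimality)}
A profile is \emph{$\eta$-consensual} for $r$ if every voter ranks the winner in her top $\eta m$ positions. The rule $r$ is \emph{asymptotically welfare-optimal} if, for every $\eta>0$, the probability of an $\eta$-consensual profile tends to $1$ as $m\to\infty$.
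\end{definition}
Equivalently, the expected Borda score of the winner is $(1-o(1))n(m-1)$. The Borda rule has this property, since with high probability some candidate is in the top $\eta m$ positions of all voters.

\begin{definition}{(Random Search)}
\emph{Random search with $T$ ballots} draws uniformly random linear orders $\succ'_1,\dots,\succ'_T$, independently of each other and of the profile. It \emph{succeeds} if $r(\succ'_j,\succ_{-i})\succ_i r(\succ)$ for some $i\in[n]$ and $j\in[T]$, and \emph{fails} otherwise.
\end{definition}
Random search evaluates the rule $nT+1$ times. It always fails at a stable profile.

\subsection{Menu Systems}
We generate IC from independent \emph{costs} $U_i(y)$, uniform on $(0,1)$, as in \cite{sauermann} for example. Voter $i$ ranks the candidates by increasing cost. We write $U_i=(U_i(y))_{y\in\Cand}$ and $U(y)=(U_1(y),\dots,U_n(y))$, and we ignore the null event that two costs are equal. The next definition abstracts the option sets of Barber\`a and Peleg \cite{bp}, which are the sets of winners that each voter can obtain.

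\begin{definition}{(Menu System)}
A \emph{menu system} consists of nonempty sets $H_1,\dots,H_n\subseteq\Cand$, where $H_i$ is a measurable function of $U_{-i}$. A candidate is \emph{agreed} if, for every $i$, it is voter $i$'s cheapest member of $H_i$. We denote by $E_\eta$ the event that there is an agreed candidate $x$ with $U_i(x)\le\eta$ for all $i$.
\end{definition}
The \emph{scale} of the menus is $h=(h_1,\dots,h_n)$, where $h_i=\lfloor\log_2|H_i|\rfloor$. A \emph{cylinder event} is an event $\Psi_1\cap\dots\cap\Psi_n$ in which each $\Psi_i$ is determined by $U_{-i}$. An example is $\{h=t\}$ for $t\in\mathbb Z^n$.

A \emph{box} is a set $Q=\prod_i[0,q_i]\subseteq[0,1]^n$, and its volume is $v=\prod_iq_i$. A candidate $y$ \emph{lies in} $Q$ if $U(y)\in Q$. To \emph{plant} $j$ candidates of $Y\subseteq\Cand$ in $Q$, we pick distinct $y_1,\dots,y_j\in Y$ uniformly at random and condition on their lying in $Q$. We denote the resulting law by $\Pr_j$ and its expectation by $\E_j$. For any event $\mathcal A$ involving $U$ and $y_1,\dots,y_j$,
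\begin{equation}\label{plant}
(|Y|)_j\,v^j\,{\Pr}_j(\mathcal A)=\E\,\#\{\text{distinct }y_1,\dots,y_j\in Y\text{ lying in }Q:\ \mathcal A\text{ holds}\}.
\end{equation}

\section{Results}
Throughout, $n\ge2$ is fixed and the profile is drawn from IC. The numbers $\gamma_n$ decrease with $n$, and (\ref{gamma}) gives $1/e\le\gamma_n\le1/e+2^{1-n}$.\footnote{The number $\gamma_2$ also occurs as the value of the best single threshold strategy in the full information best choice problem \cite{gm}.} We first present the rule that attains $\gamma_n$, and then prove that no asymptotically welfare-optimal rule does better. The proofs of Lemmas~\ref{lem:local}, \ref{lem:poisson} and \ref{lem:structure} are in the appendix.

\subsection{The Reserve List Rule}
Let $k=\min(m,\lceil\lambda_n^{1/n}m^{1-1/n}\rceil)$, and fix a \emph{reserve list} of $\lceil m^{1/(2n)}\rceil$ candidates. Let $S$ be the set of candidates whom every voter ranks in her top $k$ positions. The \emph{reserve list rule} elects the member of $S$ with the highest Borda score. If $S$ is empty, it elects the reserve candidate with the highest Borda score. Ties are broken in a fixed order. The first stage is one round of fallback bargaining \cite{bk}, and the reserve list plays the role of the status quo in \cite{mps}.

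\begin{theorem}\label{thm:rule}
The reserve list rule is anonymous, unanimous, monotone, computable in polynomial time and asymptotically welfare-optimal. As $m\to\infty$, the fraction of its profiles that are collusion-stable is at least $\gamma_n-o(1)$.
\end{theorem}
\begin{proof}
Anonymity, unanimity and the running time are clear. Raising the winner $x$ leaves $S$ unchanged or changes it from $\emptyset$ to $\{x\}$, and it raises no other Borda score. This gives monotonicity.

Members of $S$ have rank at most $k=o(m)$ in every vote. Since the reserve list grows, with high probability it contains a candidate in the top $\eta m/n$ positions of all voters. The ranks of the best reserve candidate then sum to at most $\eta m$. So the rule is asymptotically welfare-optimal.

We have $\E(|S|)_j=(m)_j\big((k)_j/(m)_j\big)^n\to\lambda_n^j$, so $|S|$ converges in law to a Poisson variable with mean $\lambda_n$. Given the top $k$ sets, the voters order $S$ independently and uniformly. If $|S|=j\ge1$, they all have the same favourite $x$ in $S$ with probability $j^{1-n}$. Hence such an $x$ exists with probability $\gamma_n+o(1)$, and it is then the winner. The probability that some voter has a reserve candidate in her top $k$ positions is at most $n\lceil m^{1/(2n)}\rceil k/m=o(1)$.

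Suppose that $x$ exists and that this last event does not occur. Let a coalition obtain a winner $y$ whom all its members prefer to $x$. Then $y$ is in the true top $k$ positions of every member, so $y$ is not a reserve candidate. Thus $y$ was elected in the first stage, and is in the top $k$ positions of every non-member as well. So $y\in S$ at the true profile, which contradicts the choice of $x$. \qed
\end{proof}

\subsection{Arbitrary Voting Rules}
We show that the menus of an arbitrary menu system rarely agree on a cheap candidate more often than those of the rule above. The first lemma confines the agreed candidate to boundedly many boxes, each of which holds boundedly many relevant candidates on average.

\begin{lemma}\label{lem:local}
For every $\varepsilon>0$ there are $J,B,\eta_0>0$ such that the following holds for every $\eta\le\eta_0$, every $m$ and every menu system. There are a set $\mathcal T\subseteq\mathbb Z^n$ with $|\mathcal T|\le B$ and sets $Y_t\subseteq\Cand$ for $t\in\mathcal T$, none of them random, such that, with $q_i=2^{J-t_i}$:
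\begin{enumerate}
\item for every $t\in\mathcal T$ we have $\max_iq_i\le B\eta$ and $|Y_t|\prod_iq_i\le B$;
\item outside an event of probability at most $\varepsilon$, if $E_\eta$ occurs with agreed candidate $x$, then for some $t\in\mathcal T$ we have $h=t$, $x\in Y_t$, and $4^{-J}q_i<U_i(x)\le q_i$ for all $i$.
\end{enumerate}
\end{lemma}

The second lemma says that a cylinder event cannot detect how many candidates lie in a small box.

\begin{lemma}\label{lem:poisson}
Consider a sequence of sets $Y$ and boxes $Q$ with $\max_iq_i\to0$ and $|Y|v\to\Lambda\in(0,\infty)$. Let $N$ be the number of candidates of $Y$ lying in $Q$. For each fixed $j$, uniformly over all cylinder events $\Psi$,
\[{\Pr}_j(\Psi)=\Pr(\Psi)+o(1),\qquad \Pr(\Psi\cap\{N=0\})=e^{-\Lambda}\Pr(\Psi)+o(1).\]
\end{lemma}
A cylinder event remains a cylinder event when the costs of some candidates are fixed. We may therefore apply Lemma~\ref{lem:poisson} conditionally on candidates that have already been planted.

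A \emph{labelled point} is an element $(z,\ell)$ of $X=[0,1]^n\times\{0,1\}^n$. A candidate $y$ lying in $Q$ gives the labelled point with $z_i=U_i(y)/q_i$ and $\ell_i=\one[y\in H_i]$. An entry of a finite list of labelled points is a \emph{common favourite} if, for every $i$, it has $\ell_i=1$ and a strictly smaller $z_i$ than every other entry with $\ell_i=1$. For a probability measure $\mu$ on $X$, let $p_\Lambda(\mu)$ be the probability that a list of Poisson$(\Lambda)$ many independent samples from $\mu$ has a common favourite.

We call $\mu$ \emph{cylindrical} if it is the law of
\[\big(z,\ (\one[z\in A_1^k],\dots,\one[z\in A_n^k])\big),\]
where $(k,z)$ is uniform on $[K]\times[0,1]^n$ for some $K$, the sets $A_i^k$ are unions of cells of a regular grid, and membership in $A_i^k$ does not depend on $z_i$. In such a measure the labels of a point do not depend on the other points. Actual menus may depend on all costs in an arbitrary way, but the third lemma shows that this does not help.

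\begin{lemma}\label{lem:structure}
For all $\Lambda,\delta>0$ there is $K_0$ such that the following holds for all $K\ge K_0$, all menu systems, all boxes $Q$ and all $Y$ with $|Y|\ge K$. Plant $K$ candidates of $Y$ in $Q$, and let $\mu$ be the empirical distribution of their labelled points. With probability at least $1-\delta$, there is a cylindrical $\mu'$ with $p_\Lambda(\mu)\le p_\Lambda(\mu')+\delta$.
\end{lemma}

\begin{lemma}\label{lem:extremal}
For every $\Lambda>0$ and every cylindrical $\mu$ we have $p_\Lambda(\mu)\le\gamma_n$.
\end{lemma}
Lemma~\ref{lem:extremal} is the source of the exact constant, and we prove it in Section~\ref{sec:extremal}.

\begin{proposition}\label{prop:menus}
Along any sequence of menu systems with $\eta\to0$, we have $\limsup\Pr(E_\eta)\le\gamma_n$.
\end{proposition}
\begin{proof}
First consider one sequence of sets $Y$ and boxes $Q$ with $\max_iq_i\to0$ and $|Y|v$ bounded, and a sequence of cylinder events $\Phi$. Let $W$ be the event that the labelled points of the candidates of $Y$ lying in $Q$ have a common favourite. We claim that
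\begin{equation}\label{onebox}
\Pr(W\cap\Phi)\le\gamma_n\Pr(\Phi)+o(1).
\end{equation}
Passing to a subsequence, we may assume $|Y|v\to\Lambda$. If $\Lambda=0$, then $\Pr(W)\to0$. So let $\Lambda>0$.

Let $W_j$ be the event that the labelled points of $y_1,\dots,y_j$ have a common favourite. By (\ref{plant}),
\[\Pr(W\cap\Phi\cap\{N=j\})=\frac{(|Y|)_jv^j}{j!}\,{\Pr}_j(W_j\cap\Phi\cap\{N=j\}).\]
Condition on $y_1,\dots,y_j$ and their costs. Then $W_j\cap\Phi$ is a disjoint union of at most $2^{nj}$ cylinder events, one for each pattern of labels that yields a common favourite. Lemma~\ref{lem:poisson}, applied to the rest of $Y$, gives for every fixed $K\ge j$
\begin{align*}
{\Pr}_j(W_j\cap\Phi\cap\{N=j\})&=e^{-\Lambda}\,{\Pr}_j(W_j\cap\Phi)+o(1)\\
&=e^{-\Lambda}\,{\Pr}_K(W_j\cap\Phi)+o(1).
\end{align*}
Since $\Pr(N>K)\le\Lambda/K+o(1)$, we obtain
\[\Pr(W\cap\Phi)\le\sum_{j=1}^Ke^{-\Lambda}\frac{\Lambda^j}{j!}\,{\Pr}_K(W_j\cap\Phi)+\frac\Lambda K+o(1).\]
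Let $\mu$ be the empirical distribution of the $K$ planted points. Among $j$ independent draws from these points, some index is repeated with probability at most $j(j-1)/K$. The planted candidates are exchangeable, so the sum is at most $\E_K[\one_\Phi\,p_\Lambda(\mu)]+\Lambda^2/K$. For $K\ge K_0$, Lemmas~\ref{lem:structure} and \ref{lem:extremal} bound this expectation by $\gamma_n\Pr_K(\Phi)+2\delta$. Also $\Pr_K(\Phi)=\Pr(\Phi)+o(1)$ by Lemma~\ref{lem:poisson}. As $\delta$ can be arbitrarily small and $K$ arbitrarily large, (\ref{onebox}) follows.

Now fix $\varepsilon>0$ and apply Lemma~\ref{lem:local}. An agreed candidate that belongs to $Y_t$ and lies in $\prod_i[0,2^{J-t_i}]$ is a common favourite for that set and box. Apply (\ref{onebox}) with $\Phi=\{h=t\}$ to each of the at most $B$ elements $t\in\mathcal T$. These events $\Phi$ are disjoint, so $\Pr(E_\eta)\le\varepsilon+\gamma_n+o(1)$. \qed
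\end{proof}

\begin{theorem}\label{thm:main}
For every $n\ge2$ there is a function $\varepsilon_n$, with $\varepsilon_n(\eta)\to0$ as $\eta\to0$, such that for all $m,T\ge1$, all $\eta>0$ and every voting rule,
\[\Pr\left(\begin{array}{c}\text{the profile is $\eta$-consensual and}\\ \text{random search with $T$ ballots fails}\end{array}\right)\le\gamma_n+\varepsilon_n(\eta)+\frac{nm}{T+1}.\]
In particular, let the rule be asymptotically welfare-optimal and let $m\to\infty$. Then at most a fraction $\gamma_n+o(1)$ of the profiles are stable, and random search succeeds with probability at least $1-\gamma_n-o(1)$ whenever $T/m\to\infty$.
\end{theorem}
\begin{proof}
Put $H_i=\{r(\succ'_j,\succ_{-i}):j\in[T]\}$. For fixed ballots $\succ'_1,\dots,\succ'_T$, this is a menu system. Given $\succ_{-i}$, the winner $r(\succ)$ and the $T$ winners that define $H_i$ are independent and identically distributed. At most $m$ of these $T+1$ variables take a value that none of the others takes. Hence
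\begin{equation}\label{missing}
\Pr(r(\succ)\notin H_i)\le m/(T+1).
\end{equation}
If $r(\succ)$ belongs to all menus and the search fails, then $r(\succ)$ is agreed.

At an $\eta$-consensual profile, $U_i(r(\succ))$ is at most the $\lfloor\eta m\rfloor$-th smallest cost of voter $i$. That cost has mean at most $\eta$, so it exceeds $\sqrt\eta$ with probability at most $\sqrt\eta$. The probability in the theorem is therefore at most
\begin{equation}\label{reduction}
\Pr(E_{\sqrt\eta})+n\sqrt\eta+nm/(T+1).
\end{equation}
By Proposition~\ref{prop:menus}, the supremum of $\Pr(E_{\sqrt\eta})$ over all $m$ and all menu systems has upper limit at most $\gamma_n$ as $\eta\to0$. This proves the inequality. The last two claims follow by letting $m\to\infty$ with $T/m\to\infty$, and then $\eta\to0$. \qed
\end{proof}

Theorems~\ref{thm:rule} and \ref{thm:main} together give the first two rows of Table~\ref{tab}. They also have a consequence for the notion of Dey and Narahari. For Borda, their fraction of strategy-proof profiles tends to $0$ \cite{dn}. We can bound it away from $1$ for a whole class of rules.

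\begin{corollary}\label{cor}
For an anonymous, asymptotically welfare-optimal rule with $n\ge2$ voters, the fraction of profiles of $n-1$ votes that are strategy-proof for a new voter is at most $\sqrt{\gamma_2}+o(1)$ as $m\to\infty$. Here $\sqrt{\gamma_2}<0.72$.
\end{corollary}
\begin{proof}
Fix the votes of voters $3,\dots,n$, and let $\pi$ be the conditional probability that $\succ_{-1}$ is strategy-proof. By anonymity, $\succ_{-2}$ is strategy-proof with the same probability, and the two events are conditionally independent. If both occur, the profile is stable for the induced two-voter rule. Apply the inequality of Theorem~\ref{thm:main} to that rule, let $T\to\infty$, and average over the fixed votes. This gives $(\E\pi)^2\le\E\pi^2\le\gamma_2+\varepsilon_2(\eta)+o(1)$ for every $\eta>0$. \qed
\end{proof}

\subsection{The Extremal Problem}\label{sec:extremal}
We prove Lemma~\ref{lem:extremal} in two parts. We first replace arbitrary menus by a mixture of cubes. We then show that the cubes may be taken to have one common size.

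For $x\in[0,\infty)^n$ let $M(x)=\max_ix_i$, and put
\[g(x)=\begin{cases}1-\prod_i(1-x_i)&\text{if }M(x)\le1,\\ M(x)&\text{if }M(x)>1.\end{cases}\]
For a finite measure $w$ with finite support in $(0,\infty)$, define
\[P(w)=\int dw(s)\int_{[0,1]^n}\exp\Big(-\int g(st/s')\,dw(s')\Big)\,dt.\]

\begin{proposition}\label{prop:cubes}
For every $\Lambda>0$ and every cylindrical $\mu$, there is such a measure $w$ with $p_\Lambda(\mu)\le P(w)$.
\end{proposition}
\begin{proof}
Give $[K]\times[0,1]^n$ the uniform measure $|\cdot|$ of total mass $\Lambda$. Put $A_i=\{(k,z):z\in A_i^k\}$, $D=\bigcap_iA_i$, and
\[V(x)=\Big|\bigcup_i\big(A_i\cap\{z_i<x_i\}\big)\Big|\qquad(x\in[0,1]^n).\]
The samples form a Poisson process with intensity $|\cdot|$. At most one of them is a common favourite, so the Mecke formula\footnote{The expected number of points with a given property is the integral, against the intensity, of the probability that an added point has that property. We also use $\E\prod_{s\in\Pi}f(s)=\exp(-\int(1-f)\,dw)$ for a Poisson process $\Pi$ with intensity $w$ and $0\le f\le1$. See \cite{lp}.} gives
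\[p:=p_\Lambda(\mu)=\int_De^{-V(z)}.\]

\emph{Step 1: compression.} Fix a direction $j$. On every line in this direction, replace the section of each $A_i^k$ by the initial segment of the same length. This leaves $A_j^k$ unchanged, and each $A_i^k$ remains a union of cells that does not depend on $z_i$. On each line, the sections of the sets $A_i\cap\{z_i<x_i\}$ keep their lengths and become nested. So $V$ does not increase anywhere. The section of $D$ becomes an initial segment that is at least as long as before, and $e^{-V}$ is non-increasing along the line. Hence $p$ does not decrease. The operation preserves downward closedness in the other directions. After applying it for $j=1,\dots,n$, we may assume that every $A_i^k$ is closed downwards.

\emph{Step 2: boxes.} For a point of $D$, let $s_i$ be the length of the section of $D$ through it in direction $i$. Then $s_i$ does not depend on $z_i$ and is non-increasing in the other coordinates. Let $\bar w$ be the image of the measure on $D$ under the map to $s=(s_1,\dots,s_n)$. It has finite support in $(0,1]^n$.

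Fix $x\in[0,1]^n$. Put $f_i=\one[z_i\le x_i]$ and $\bar f_i=\min(1,x_i/s_i)$. On a section of $D$ in direction $i$, the function $f_i$ is non-increasing and has mean $\bar f_i$. On the same section, for $j\ne i$, the function $f_j$ is constant and $\bar f_j$ is non-decreasing. By Chebyshev's integral inequality, replacing the factors $f_i$ by $\bar f_i$ one at a time can only increase $\int_D\prod_if_i$. The same holds for the factors $1-f_i$, since both monotonicities are reversed. Therefore, with vectors compared in every coordinate,
\begin{align}
|D\cap\{z\le x\}|&\le\int\prod_i\min(1,x_i/s_i)\,d\bar w(s),\label{lower}\\
|D\cap\{z>x\}|&\le\int\prod_i(1-x_i/s_i)_+\,d\bar w(s).\label{upper}
\end{align}
Define
\[I(x)=\int\Big(1-\prod_i(1-x_i/s_i)_+\Big)d\bar w(s),\qquad O_i(u)=\int(u/s_i-1)_+\,d\bar w(s).\]
By (\ref{upper}), the union defining $V(x)$ has measure at least $I(x)$ inside $D$. Every line in direction $i$ that meets $D$ is contained in $A_i$. Its part outside $D$ and below $x_i$ has length $s_i(x_i/s_i-1)_+$. Hence
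\begin{equation}\label{Vbound}
V(x)\ge I(x)+\max_iO_i(x_i).
\end{equation}
Let $\theta_i$ be the least $i$-th coordinate of a Poisson point in $A_i$, or $1$ if there is none. Then $\Pr(\theta\ge x)=e^{-V(x)}$, and (\ref{lower}) gives
\begin{equation}\label{pbound}
p=\E\,|D\cap\{z\le\theta\}|\le\int d\bar w(s)\int_{[0,1]^n}e^{-V(s_1t_1,\dots,s_nt_n)}\,dt.
\end{equation}

\emph{Step 3: cubes.} Let $\Pi$ be a Poisson process with intensity $\bar w$, and let $\xi$ be an independent exponential variable with mean $1$. Put
\[F_i(s)=\int_0^1\one[O_i(s_iu)\le\xi]\prod_{s'\in\Pi}(1-s_iu/s'_i)_+\,du.\]
Substituting (\ref{Vbound}) in (\ref{pbound}), and then using the inequality of arithmetic and geometric means, we get
\[p\le\E\int\prod_iF_i(s)\,d\bar w(s)\le\frac1n\sum_i\E\int F_i(s)^n\,d\bar w(s).\]
Write $F_i^n$ as an integral over $[0,1]^n$, and note that $g(x)=1-\prod_j(1-x_j)_++(M(x)-1)_+$. This shows that $\E\int F_i^n\,d\bar w=P(w_i)$, where $w_i$ is the $i$-th marginal of $\bar w$. One of these marginals is the required measure. \qed
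\end{proof}

\begin{proposition}\label{prop:onecube}
For every finite measure $w$ with finite support in $(0,\infty)$, we have $P(w)\le\gamma_n$.
\end{proposition}
\begin{proof}
We may assume $w\ne0$. Let $w$ have mass $\rho_js_j>0$ at the point $s_j$. Multiplying all the points by a constant, while keeping their masses, does not change $P$. So we may assume $\sum_j\rho_j=1$. Then
\begin{equation}\label{Pform}
P=\sum_j\rho_js_j\int_{[0,1]^n}e^{-G(s_jt)}\,dt,\qquad\text{where } G(x)=\sum_l\rho_ls_l\,g(x/s_l).
\end{equation}
Keep the $\rho_j$ fixed. Maximize (\ref{Pform}) over all choices of the $s_j$ in a compact subinterval of $(0,\infty)$ that contains the original points. If all $s_j$ equal some $\lambda$ at the maximum, then
\[P=\lambda e^{-\lambda}\int_{[0,1]^n}e^{\lambda\prod_i(1-t_i)}\,dt=e^{-\lambda}\sum_{j\ge0}\frac{\lambda^{j+1}}{j!\,(j+1)^n}=\gamma_n(\lambda),\]
and we are done. Suppose instead that $b=\min_js_j<a=\max_js_j$ at the maximum.

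For $s\ge M(x)$ put
\[\beta_s(x)=\sum_{S\subseteq[n],\,|S|\ge2}\ \prod_{i\in S}x_i\prod_{i\notin S}(s-x_i).\]
This is non-negative and non-decreasing in $s$. The derivative of $s\,g(x/s)$ with respect to $s$ is $s^{-n}\beta_s(x)$ if $s>M(x)$, and $0$ if $s<M(x)$. The function $s\,g(x/s)$ is homogeneous of degree one in $(s,x)$. So, whenever $M(x)$ is not one of the $s_l$,
\begin{equation}\label{euler}
x\cdot\nabla G(x)=G(x)-\sum_{l:\,s_l>M(x)}\rho_ls_l^{1-n}\beta_{s_l}(x).
\end{equation}
The integrands in (\ref{Pform}) are locally Lipschitz in $s_j$, and they are differentiable at the maximum for almost every $t$. We may thus differentiate under the integral sign. With all integrals taken over $[0,s_j]^n$,
\begin{align*}
\frac{s_j^n}{\rho_j}\,\frac{\partial P}{\partial s_j}
&=\int e^{-G}\Big(1-x\cdot\nabla G-\beta_{s_j}(x)\sum_{l:\,s_l>M(x)}\rho_ls_l^{1-n}\Big)dx\\
&=\int e^{-G}(1-G)\,dx+\int e^{-G}\sum_{l:\,s_l>M(x)}\rho_ls_l^{1-n}\big(\beta_{s_l}(x)-\beta_{s_j}(x)\big)\,dx.
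\end{align*}
If $s_j=a$, then $s_j$ can be decreased. So the left side is non-negative, while the last integral is non-positive. If $s_j=b$, both signs are reversed. Put $\varphi(u)=(1-u)e^{-u}$ and $Z(s)=\int_{[0,1]^n}\varphi(G(st))\,dt$. We have shown that
\begin{equation}\label{signs}
Z(a)\ge0\ge Z(b).
\end{equation}

We need three facts about $G$. It is strictly increasing along every ray from the origin, since $g$ is. By (\ref{euler}), the ratio $G(\alpha x)/\alpha$ is non-increasing in $\alpha>0$. Finally, $G(x)=a$ whenever $M(x)=a$. Note also that $\varphi$ is strictly decreasing on $[0,2]$ and negative on $(1,\infty)$.

Suppose that $a\ge2$, and take any $x$ with $M(x)=a$. Choose $\alpha_0\in(0,1]$ with $G(\alpha_0x)=2$. For $\alpha\le\alpha_0$ we have $2\alpha/\alpha_0\le G(\alpha x)\le2$, and for $\alpha>\alpha_0$ we have $\varphi(G(\alpha x))<0$. Since $u^{n-1}\varphi(u)\le u\varphi(u)$ for all $u\ge0$,
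\[\int_0^1\alpha^{n-1}\varphi(G(\alpha x))\,d\alpha\le\Big(\frac{\alpha_0}2\Big)^n\int_0^2u\,\varphi(u)\,du=\Big(\frac{\alpha_0}2\Big)^n(7e^{-2}-1)<0.\]
Integrating over the rays gives $Z(a)<0$, contrary to (\ref{signs}).

Hence $a<2$. Then $0\le G(bt)<G(at)\le a<2$ for every nonzero $t\in[0,1]^n$. So $Z(b)>Z(a)$, which again contradicts (\ref{signs}). \qed
\end{proof}
Lemma~\ref{lem:extremal} follows from Propositions~\ref{prop:cubes} and \ref{prop:onecube}.

\subsection{Pareto Efficient Voting Rules}
When the reserve list is used, the winner need not be Pareto optimal. We now show that this defect cannot be repaired, even if we accept a much smaller positive fraction of stable profiles.

\begin{proposition}\label{prop:pareto}
Consider a sequence of menu systems with $\eta\to0$. Let $\mathcal N$ be the event that $\bigcap_iH_i$ contains no Pareto optimal candidate. If $\Pr(\mathcal N)\to0$, then $\Pr(E_\eta)\to0$.
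\end{proposition}
\begin{proof}
Suppose not. By Lemma~\ref{lem:local}, along a subsequence there are constants $J,c>0$ and vectors $t$, with $q_i=2^{J-t_i}\to0$, for which the following event has probability at least $c$: we have $h=t$, and there is an agreed $x$ with $4^{-J}q_i<U_i(x)\le q_i$ for all $i$. Put $v=\prod_iq_i$ and $A=2^{J+1}$. Then $mv\ge c$, and $h_i=t_i$ implies $|H_i|\le A/q_i$.

All voters prefer an agreed candidate to every other member of $\bigcap_iH_i$. So outside $\mathcal N$ the agreed candidate is itself Pareto optimal. On the event above, this means that no candidate lies in $\prod_i[0,4^{-J}q_i]$. Thus $(1-4^{-Jn}v)^m\ge c-o(1)$, so $mv$ is bounded. We may assume $mv\to\Lambda\in(0,\infty)$.

Choose $\delta\in(0,1)$ with $nA\delta\le c/4$, and then $L>1$ with $nA/(\Lambda L\delta^{n-2})\le c/4$. Define the boxes
\[Q=\prod_i[0,Lq_i],\qquad Q_j=\{u\in Q:u_i\le\delta q_i\text{ for all }i\ne j\}.\]
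Plant distinct candidates $y_1,\dots,y_n$ of $\Cand$, with $y_j$ in $Q_j$, and call the resulting law $\Pr^*$. By $n$ applications of Lemma~\ref{lem:poisson}, we have $\Pr^*(h=t)\ge c-o(1)$.

Let $i\ne j$, and condition on the planted candidates other than $y_j$ and on their costs. Planting a given candidate in $Q_j$ conditions $U_{-i}$ on an event of probability $L\delta^{n-2}v/q_i$. Averaging over the $m-n+1$ choices of $y_j$ gives
\[{\Pr}^*(h_i=t_i,\ y_j\in H_i)\le\frac{A/q_i}{(m-n+1)L\delta^{n-2}v/q_i}\le\frac c{4n}+o(1).\]
Let $\Psi$ be the event that $h=t$ and $y_j\notin H_{j+1}$ for all $j$, with indices modulo $n$. Then $\Pr^*(\Psi)\ge3c/4-o(1)$.

Let $\mathcal Z$ be the event that no unplanted candidate lies in $Q$. Its probability tends to $e^{-\Lambda L^n}>0$. Given the planted candidates and their costs, $\Psi$ is a cylinder event. So Lemma~\ref{lem:poisson} gives $\Pr^*(\Psi\mid\mathcal Z)\ge3c/4-o(1)$.

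Let $\mathcal B_i$ be the event that $h_i=t_i$ and some unplanted $y\in H_i$ has $U_i(y)\le\delta q_i$. Given $\mathcal Z$, the planted data and $U_{-i}$, each unplanted cost $U_i(y)$ is uniform on $(0,1)$ or on $(Lq_i,1)$. Hence $\Pr^*(\mathcal B_i\mid\mathcal Z)\le A\delta$. The event $\Omega=(\Psi\cap\mathcal Z)\setminus\bigcup_i\mathcal B_i$ therefore satisfies
\[{\Pr}^*(\Omega)\ge\tfrac c2\,e^{-\Lambda L^n}-o(1).\]

Suppose that $\Omega$ occurs and $y\in\bigcap_iH_i$. Then $y$ is unplanted, $U_i(y)>\delta q_i$ for all $i$, and $U_j(y)>Lq_j$ for some $j$. So all voters prefer $y_j$ to $y$. This shows that $\Omega\subseteq\mathcal N\cap\mathcal Z$. For given costs, at most $n!$ tuples $(y_1,\dots,y_n)$ with $y_j$ lying in $Q_j$ satisfy $\mathcal Z$. Counting as in (\ref{plant}), we obtain
\[{\Pr}^*(\mathcal N\cap\mathcal Z)\le\frac{n!\,\Pr(\mathcal N)}{(m)_n\,(L\delta^{n-1}v)^n}\to0,\]
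which is a contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:pareto}
Let $r$ be a Pareto efficient, asymptotically welfare-optimal rule with $n\ge2$ voters. If $m\to\infty$ and $T/m\to\infty$, then random search with $T$ ballots succeeds with probability tending to $1$. In particular, the fraction of stable profiles tends to $0$.
\end{theorem}
\begin{proof}
Let $\eta\to0$ so slowly that the profile is still $\eta$-consensual with probability tending to $1$. Take the menus from the proof of Theorem~\ref{thm:main}. By (\ref{missing}) and Pareto efficiency, $\Pr(\mathcal N)\to0$. Suppose that along a subsequence the search fails with probability at least $c>0$. Then $\Pr(E_{\sqrt\eta})\ge c-o(1)$ by (\ref{reduction}). By Markov's inequality we can fix the $T$ ballots so that, conditionally on them, $\Pr(\mathcal N)\to0$ and $\Pr(E_{\sqrt\eta})\ge c/2$. This contradicts Proposition~\ref{prop:pareto}. \qed
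\end{proof}

\section{Discussion and Future Work}
Under IC, with few voters and many candidates, a designer who wants a good compromise can protect a fraction $\gamma_n$ of the elections and no more. The answer is the same whether the threat is an arbitrary coalition with unlimited computing power or single voters who each try $m\log m$ random ballots. Hardness may hide some manipulations of a particular rule, but it cannot make that rule safer than the reserve list rule. This statement is about finding some profitable manipulation for some voter. It does not say that it is easy to make a prescribed candidate win.

Several questions remain. Our proof gives no useful rate for $\varepsilon_n(\eta)$, and we would like to know how large $m$ must be before the limit becomes visible. The reserve list rule is not neutral, and we do not know the optimum among neutral rules. It would also be interesting to find the whole trade-off between stability and welfare when a constant fraction of the welfare may be lost. Finally, our arguments rely on the independence of the votes, and cultures with correlated preferences will need new ideas.

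\newpage
\appendix
\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:local}}
We use the Loomis--Whitney inequality for product measures \cite{lw,finner}: if $U_1,\dots,U_n$ are independent and $\Psi_i$ is determined by $U_{-i}$, then $\Pr(\bigcap_i\Psi_i)^{n-1}\le\prod_i\Pr(\Psi_i)$. The integer $J\ge1$ and the number $\kappa\in(0,1)$ are chosen at the end.

\emph{The cost of the agreed candidate.} Given $U_{-i}$, voter $i$'s least cost in $H_i$ is the minimum of $|H_i|$ independent uniform variables, and $2^{h_i}\le|H_i|<2^{h_i+1}$. This cost is at most $2^{-h_i-J}$ with probability at most $2^{1-J}$. It exceeds $2^{J-h_i}$ with probability at most $\exp(-2^J)\le2^{-J}$. Let $E'$ be the part of $E_\eta$ on which the agreed candidate $x$ satisfies
\[2^{-h_i-J}<U_i(x)\le2^{J-h_i}\quad\text{for all }i.\]
Then $\Pr(E_\eta\setminus E')\le3n2^{-J}$.

\emph{Heavy cells.} A \emph{cell} is a pair $c=(y,d)$ with $y\in\Cand$ and $d\in\mathbb Z_{\ge0}^n$. Let $\mathcal O_c$ be the event that $2^{-d_i-1}<U_i(y)\le2^{-d_i}$ for all $i$, and let $v_c=\prod_i2^{-d_i-1}$ be its probability. If $\mathcal O_c$ occurs, we call $c$ the cell of $y$. On $E'$, the cell $(x,d)$ of $x$ satisfies $|h_i-d_i|\le J$ for all $i$. Put
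\[p_c=\Pr(E',\ x=y\mid\mathcal O_c),\qquad \alpha_{i,c}=\Pr(y\in H_i,\ |h_i-d_i|\le J\mid\mathcal O_c).\]
The voters remain independent given $\mathcal O_c$, so $p_c^{n-1}\le\prod_i\alpha_{i,c}$. Moreover,
\[\sum_cv_c\,\alpha_{i,c}\le\E\,\#\{y\in H_i:U_i(y)\le2^{J-h_i}\}\le2^{J+1}.\]
Call $c$ \emph{heavy} if $p_c>\kappa$. Every other cell satisfies
\[p_c\le\kappa^{1/n}p_c^{(n-1)/n}\le\kappa^{1/n}\cdot\frac1n\sum_i\alpha_{i,c}.\]
So the probability that $E'$ occurs and the cell of $x$ is not heavy is at most $2^{J+1}\kappa^{1/n}$. Since $\sum_cv_cp_c\le1$, the sum of $v_c$ over the heavy cells is at most $1/\kappa$. A heavy cell has $2^{-d_i-1}<\eta$ for all $i$, because $p_c>0$.

\emph{Rare scales.} Fix $i$. For an integer $e\ge0$, put $\pi_e=\Pr(|h_i-e|\le J)$ and
\[F_e=\sum_{c\text{ heavy},\ d_i=e}\Pr(\mathcal O_c\mid U_{-i}),\qquad\Lambda_e=\E F_e.\]
Then $\sum_e\pi_e\le2J+1$ and $\sum_e\Lambda_e\le1/\kappa$. The candidates contribute independently to $F_e$, and each nonzero contribution equals $2^{-e-1}<\eta$. So $F_e$ has variance at most $\eta\Lambda_e$. The probability that $E'$ occurs and the cell of $x$ is heavy with $d_i=e$ is therefore at most
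\[\E\big[\one[|h_i-e|\le J]\,F_e\big]\le\pi_e\Lambda_e+\sqrt{\pi_e\,\eta\,\Lambda_e}.\]
Call $e$ \emph{rare} for $i$ if $\pi_e\le\kappa^2$. By Cauchy--Schwarz, the sum of these bounds over all rare $e$ is at most $\kappa+\sqrt{\eta(2J+1)/\kappa}$. At most $(2J+1)/\kappa^2$ values of $e$ are not rare for $i$.

\emph{Conclusion.} For $t\in\mathbb Z^n$, let $Y_t$ consist of all $y$ that have a heavy cell $c=(y,d)$ in which, for every $i$, the value $d_i$ is not rare for $i$ and $|t_i-d_i|\le J$. Let $\mathcal T=\{t:Y_t\ne\emptyset\}$. Then $|\mathcal T|\le((2J+1)/\kappa)^{2n}$. For such a cell we have $q_i=2^{J-t_i}\le2^{2J+1}2^{-d_i-1}$. Hence, for $t\in\mathcal T$,
\[q_i\le2^{2J+1}\eta,\qquad |Y_t|\prod_iq_i\le2^{(2J+1)n}/\kappa.\]
This is the first claim. The second claim holds outside an event of probability at most
\[3n2^{-J}+2^{J+1}\kappa^{1/n}+n\kappa+n\sqrt{\eta(2J+1)/\kappa}.\]
This is at most $\varepsilon$ if we choose first $J$ large, then $\kappa$ small, and then $\eta_0$ small. \qed

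\subsection*{Proof of Lemma~\ref{lem:poisson}}
We use the discrepancy method of Babai, Nisan and Szegedy \cite{bns}. Put $q=\max_iq_i$ and
\[F=N-|Y|v=\sum_{y\in Y}(\chi_y-v),\qquad\chi_y=\one[U(y)\in Q].\]
Take two independent copies $U_i^0,U_i^1$ of each $U_i$. For $\omega\in\{0,1\}^n$, a superscript $\omega$ denotes evaluation at $(U_1^{\omega_1},\dots,U_n^{\omega_n})$. Apply Cauchy--Schwarz $n$ times. The $i$-th application removes the factors coming from $\Psi_i$, which do not depend on $U_i$, and duplicates $U_i$. The result is
\[|\E[F\one_\Psi]|^{2^n}\le\E\prod_{\omega\in\{0,1\}^n}F^\omega.\]

Each term in the expansion of the product assigns a candidate to every $\omega$. This partitions $\{0,1\}^n$ into classes, and the expectation of the term factors over the classes. A class with one element contributes $0$. A class of a candidate $y$ that contains two elements $\omega\ne\omega'$ contributes, in absolute value, at most
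\[\E\big[(\chi_y^\omega+v)(\chi_y^{\omega'}+v)\big]\le vq+3v^2\le4vq.\]
So the terms that give one partition with $l$ classes contribute at most $(4q|Y|v)^l$ in total. The number of partitions depends only on $n$. Hence $\E[F\one_\Psi]=o(1)$, uniformly in $\Psi$.

By (\ref{plant}), $\Pr_1(\Psi)-\Pr(\Psi)=\E[F\one_\Psi]/(|Y|v)=o(1)$. Planting the candidates one at a time, and conditioning on the earlier ones and their costs, gives the first claim for every fixed $j$. Finally, inclusion--exclusion and (\ref{plant}) give
\[\Pr(\Psi\cap\{N=0\})=\sum_{j=0}^{|Y|}(-1)^j\frac{(|Y|)_jv^j}{j!}\,{\Pr}_j(\Psi).\]
Eventually all the terms are bounded by $(\Lambda+1)^j/j!$, so the second claim follows from the first. \qed

\subsection*{Proof of Lemma~\ref{lem:structure}}
Give $X$ the metric $\max(\|z-z'\|_\infty,\one[\ell\ne\ell'])$. The distance between two probability measures on $X$ is the Wasserstein distance, that is, the least expected distance in a coupling. This makes the set of probability measures a compact metric space with convex balls. Choose $\sigma\in(0,1)$ with $(\Lambda+2n\Lambda^2)\sigma\le\delta$, and put $\zeta=\sigma^2/3$.

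Call $\mu$ \emph{good} if it is within distance $3\zeta$ of a cylindrical measure $\mu'$. In that case samples from $\mu$ and $\mu'$ can be coupled so that they are more than $\sigma$ apart with probability at most $\sigma$. Take Poisson$(\Lambda)$ many independent coupled pairs. The two lists agree on whether there is a common favourite, unless some pair is more than $\sigma$ apart or two $\mu'$-samples are within $2\sigma$ in some coordinate $z_i$. Since $z$ is uniform under $\mu'$, we get
\[p_\Lambda(\mu)\le p_\Lambda(\mu')+\Lambda\sigma+\tfrac12\Lambda^2\cdot4n\sigma\le p_\Lambda(\mu')+\delta.\]
It remains to show that $\mu$ is good with probability at least $1-\delta$.

Condition on the identities $y_1,\dots,y_K$. The vectors $U_1,\dots,U_n$ are independent. The numbers $z_i(k)=U_i(y_k)/q_i$ are independent and uniform on $[0,1]$, and the label $\ell_i(k)=\one[y_k\in H_i]$ is determined by $U_{-i}$.

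For $R$ independent uniform variables with order statistics $u_{(1)}<\dots<u_{(R)}$, define their \emph{deviation} to be $1/R+\max_j|u_{(j)}-j/R|$. By the Glivenko--Cantelli theorem, we can fix $R$ so that the mean deviation is at most $\zeta/(2n)$. Cover the probability measures on $X$ by a finite number $B'$ of balls of radius $\zeta$. Neither $R$ nor $B'$ depends on $K$ or on the menus.

Suppose that $\mu$ fails to be good with probability more than $\delta$. Then there is a ball for which the event $\mathcal A$, that $\mu$ lies in this ball and is not good, has probability more than $\delta/B'$. Take $R$ independent copies of each $U_i$. Every $a\in[R]^n$ selects one copy for each voter, and so gives an empirical distribution $\mu_a$. Apply Jensen's inequality once for each voter, as in the proof of Erd\H{o}s's theorem on complete partite subhypergraphs \cite{erdos}. This shows that all $R^n$ selections satisfy $\mathcal A$ with probability at least $(\delta/B')^{R^n}$.

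Let $\Delta_{i,k}$ be the deviation of the $R$ copies of $z_i(k)$. These variables are independent and lie in $[0,2]$. By Chebyshev's inequality,
\begin{equation}\label{deviation}
\frac1K\sum_{i,k}\Delta_{i,k}\le\zeta
\end{equation}
except with probability at most $4n/(K\zeta^2)$. Choose $K_0$ so that this is less than $(\delta/B')^{R^n}$ for $K\ge K_0$. We can then fix an outcome in which (\ref{deviation}) holds and all selections satisfy $\mathcal A$.

For each $k$ and $i$, match the copy of voter $i$ that has the $j$-th smallest value of $z_i(k)$ with the interval $((j-1)/R,j/R]$. For each $k$, this is a bijection between the selections $a$ and the cells of the grid of mesh $1/R$. Let $A_i^k$ be the union of the cells whose selection has $\ell_i(k)=1$. This label does not depend on $a_i$, so membership in $A_i^k$ does not depend on $z_i$. These sets define a cylindrical measure $\mu'$.

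Let $\bar\mu$ be the average of the measures $\mu_a$. Move the $k$-th point of each selection to a uniformly random position in its cell, keeping its labels. This transports $\bar\mu$ to $\mu'$, and it moves the $k$-th point by at most $\sum_i\Delta_{i,k}$. By (\ref{deviation}), $\bar\mu$ is within $\zeta$ of $\mu'$. All the $\mu_a$ lie in one convex ball of radius $\zeta$, so each is within $2\zeta$ of $\bar\mu$. Thus every $\mu_a$ is good, which contradicts the definition of $\mathcal A$. \qed

\end{document}
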